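# A Warm-Start Bound for Interior-Point Methods in Which the Error of the Guess Replaces the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear programs, convex quadratic programs and semidefinite programs for which a strictly complementary guess of the solution is available. The guess may be infeasible. We show that a standard path-following method, started by moving the guess into the interior, reduces the residuals and the duality gap by a factor $\epsilon$ in $O(\sqrt{1+H}\,\ln(1/\epsilon))$ Newton steps. This requires that a solution exist and that the initial barrier parameter be at least the cross-complementarity of the guess and that solution.

The number $H$ measures the relative error of the guess. A variable that was guessed positive contributes $(\sqrt\rho-1)^2$ if its true value is $\rho$ times the guessed one, so a variable that drops to zero contributes one. Apart from $H$, the bound involves neither the dimension nor any condition number. The problem may be degenerate and need not have interior points. We also give a version for arbitrary guesses that needs no estimate of their error. In a model with independent noise, we bound the expected iteration count by the square root of the expected number of misclassified variables, up to a logarithm.

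**Key words:** linear programming, semidefinite programming, warm starts, infeasible-interior-point methods, potential functions.

**AMS Subject classification:** 90C05, 90C22, 90C51.

## 1 Introduction

Suppose that we have to solve the pair of linear programs

$$\min\{c^Tx : Ax=b,\ x\ge0\},\qquad \max\{b^Ty : A^Ty+s=c,\ s\ge0\},\tag{1}$$

where $A\in\mathbb R^{m\times n}$ has full row rank. Suppose also that we hold a guess $(\bar x,\bar s)\ge0$ in which exactly one of $\bar x_i,\bar s_i$ is positive for each $i$. It could be the solution of an earlier problem with different $A$, $b$ and $c$. How much work does the guess save an interior-point method?

The simplex method often profits greatly from such information. Interior-point methods have difficulty using it, because the guess lies on the boundary and has infeasibilities that are large relative to its duality gap. Tütüncü [16] constructed a potential function that weighs these quantities against each other without regularity assumptions. He suggested that it should help with warm starts, but did not give a warm-start bound. The practical difficulty persists; see Rothberg's recent account [13].

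Several warm-start bounds are known. Freund [4] bounds the complexity of an infeasible-start algorithm in terms of the distance to a solution. Yıldırım and Wright [19] and Gondzio and Grothey [5] adjust a stored interior iterate of the earlier problem, with guarantees that depend on the size of the perturbation. Skajaa, Andersen and Ye [14] start the homogeneous method of [18] at a combination of the old solution and the usual cold start; see also [3].

In all the bounds of this kind that we know, a good guess shortens the logarithm, while the leading factor remains $\sqrt n$ or more. The algorithm of Lee and Sidford [9] replaces $n$ by the rank of the constraints, but this factor does not reflect the guess either. Superlinear convergence results such as [17] take effect only below a threshold that depends on the conditioning of the problem.

We show that a good guess reduces the leading factor itself. Let $(x^*,s^*)$ be any optimal pair of (1), and put

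$$H=\sum_{\bar x_i>0}\Big(\sqrt{x_i^*/\bar x_i}-1\Big)^2+\sum_{\bar s_i>0}\Big(\sqrt{s_i^*/\bar s_i}-1\Big)^2,\qquad \Gamma=\bar x^Ts^*+\bar s^Tx^*.$$

Keep the positive member of each pair $(\bar x_i,\bar s_i)$, and raise the zero member until the product equals $\mu>0$. If $\mu\ge\Gamma$, the largest-step path-following method started at this point needs

$$O\big(\sqrt{1+H}\,\ln(1/\epsilon)\big)$$

iterations to reduce the residuals and the gap by a factor $\epsilon$ (Theorem 4.1). For example, suppose that $k$ of the positive variables drop to zero and that the squared relative changes of the others sum to $O(k)$. Then the leading factor is $O(\sqrt{1+k})$, however large $n$ is. The algorithm is not told which $k$ variables these are. The theorem also holds for semidefinite programs, where the eigenvectors of the solution may differ from those of the guess.

The algorithm is essentially known. It combines the infeasible Newton step of [7], the largest-step rule of [6, 2], and a matrix search direction from [8, 11]. Our contribution is its analysis from this starting point, by a potential function that takes logarithms only of the variables guessed to be positive. Three earlier ideas enter the analysis:

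- Step lengths are governed by the curvature of the path, as in Sonnevend, Stoer and Zhao [15].
- The length of a path can be bounded by the square root of a change in a barrier, as in Nesterov and Nemirovski [12].
- An infeasible iterate can be compared with a convex combination of the start and a solution, as in [7, 10].

Section 2 describes the problem class and the starting point. Section 3 studies the potential function, and Section 4 proves the main theorem. Section 5 treats arbitrary and random guesses, and concludes. For matrices, $\langle X,S\rangle=\operatorname{tr}(X^TS)$, $\|\cdot\|$ is the Frobenius norm, and $X\circ S=(XS+SX)/2$.

## 2 The problem and the starting point

Let $\mathbb S$ be the space of real symmetric $n\times n$ matrices with a fixed block-diagonal pattern. When all blocks have order one, we identify $\mathbb S$ with $\mathbb R^n$ and speak of the *diagonal case*. Let $\mathcal A\subset\mathbb S\times\mathbb S$ be an affine space whose direction space $\mathcal L$ satisfies

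$$\dim\mathcal L=\dim\mathbb S,\qquad \langle U,U'\rangle\ge0\quad\text{for all }(U,U')\in\mathcal L.\tag{2}$$

Following [8], we consider the problem

$$(CP)\qquad (X,S)\in\mathcal A,\quad X\succeq0,\quad S\succeq0,\quad\langle X,S\rangle=0.$$

A pair satisfying the first three conditions is *feasible*.

For (1), take $\mathcal A=\{(x,s):Ax=b,\ s-c\in\operatorname{range}A^T\}$. Replacing $c$ by the gradient of a convex quadratic objective gives quadratic programming. The same construction with matrix variables gives semidefinite programming. Monotone linear complementarity problems are also included.

A *guess* is a pair $\bar X,\bar S\succeq0$ in $\mathbb S$ with $\bar X\bar S=0$ and $\bar W:=\bar X+\bar S\succ0$. It need not lie in $\mathcal A$. After an orthogonal change of basis in each block, both matrices are diagonal. Let $B=\{i:\bar X_{ii}>0\}$ and $N=\{i:\bar S_{ii}>0\}$.

For a matrix $Y$, we write $Y_B$ for its principal submatrix on $B$, padded with zeros. We write $Y_B^{-1}$ for the padded inverse of that submatrix and $\det Y_B$ for its determinant. The same conventions apply to $N$, and an empty determinant is one. Given $\mu>0$, the starting point is

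$$X^0=\bar X+\mu\bar S_N^{-1},\qquad S^0=\bar S+\mu\bar X_B^{-1}.\tag{3}$$

Thus $X^0S^0=\mu I$. Let $r$ be $(X^0,S^0)$ minus any point of $\mathcal A$, and put $\mathcal A_\theta=\mathcal A+\theta r$. The points of $\mathcal A_\theta$ are those whose residual is $\theta$ times the initial one. The iterates will lie in the sets

$$\mathcal N(\theta)=\Big\{(X,S)\in\mathcal A_\theta:\ X,S\succ0,\ \|X^{1/2}SX^{1/2}-\theta\mu I\|\le\tfrac1{10}\theta\mu\Big\}.$$

We start in $\mathcal N(1)$ and want to reach $\mathcal N(\epsilon)$. Throughout, $0<\epsilon\le\exp(-1)$ and $T=\ln(1/\epsilon)\ge1$.

The analysis compares the guess with an arbitrary feasible pair $(X^*,S^*)$, which is unknown to the algorithm. Let $W^*=X_B^*+S_N^*$, and let $\rho_1,\dots,\rho_n\ge0$ be the eigenvalues of $\bar W^{-1}W^*$. Define

$$H=\sum_{i=1}^n(\sqrt{\rho_i}-1)^2,\qquad k=\#\{i:\rho_i<\tfrac14\},$$

$$\Gamma=\langle\bar X,S^*\rangle+\langle X^*,\bar S\rangle,\qquad\gamma=\langle X^*,S^*\rangle,$$

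and

$$M=5H+2kT+\frac\Gamma\mu+\frac\gamma{\epsilon\mu}.\tag{4}$$

Note that $k\le4H$. If $(X^*,S^*)$ solves (CP), then $\gamma=0$ and

$$\Gamma=-\langle X^*-\bar X,S^*-\bar S\rangle\le\|X^*-\bar X\|\,\|S^*-\bar S\|.$$

So $\Gamma$ is of second order in the error of the guess.

## 3 A potential function for warm starts

For $X,S\succ0$ and $\theta>0$, define

$$\psi(X,S,\theta)=\ln\det X_B+\ln\det S_N-\frac{\langle X-X^*,\,S-S^*\rangle}{\theta\mu}.\tag{5}$$

Although $\psi$ involves the unknown pair, its change over a step has an upper bound that does not. This bound holds for any direction and requires no centrality.

**Lemma 3.1** *Let $0<\alpha<1$ and $\sigma=\theta\mu$. Suppose that $(X,S)\in\mathcal A_\theta$ and $(X+\Delta X,S+\Delta S)\in\mathcal A_{(1-\alpha)\theta}$ are pairs of positive definite matrices. Then the change $\Delta\psi$ in (5) satisfies*

$$\Delta\psi\le\frac1{\alpha\sigma}\big\langle\Delta X+\alpha\sigma S_N^{-1},\ \Delta S+\alpha\sigma X_B^{-1}\big\rangle.\tag{6}$$

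PROOF: Put $U=X-X^*$ and $U'=S-S^*$. Then $(U,U')\in\mathcal L+\theta r$ and $(\Delta X,\Delta S)\in\mathcal L-\alpha\theta r$. Hence $(\alpha U+\Delta X,\alpha U'+\Delta S)\in\mathcal L$. Expanding both sides verifies the identity

$$\frac{\langle U+\Delta X,U'+\Delta S\rangle}{1-\alpha}-\langle U,U'\rangle+\frac{\langle\Delta X,\Delta S\rangle}\alpha=\frac{\langle\alpha U+\Delta X,\alpha U'+\Delta S\rangle}{\alpha(1-\alpha)}.$$

The right side is nonnegative by (2). So the last term of (5), taken with its sign, increases by at most $\langle\Delta X,\Delta S\rangle/(\alpha\sigma)$.

By concavity, the first two terms increase by at most $\langle X_B^{-1},\Delta X\rangle+\langle S_N^{-1},\Delta S\rangle$. Since $\langle X_B^{-1},S_N^{-1}\rangle=0$, these bounds add up to (6). $\square$

Next we bound the total decrease of $\psi$. All terms of order $n$ cancel in this estimate.

**Lemma 3.2** *If $\epsilon\le\theta\le1$ and $(X,S)\in\mathcal N(\theta)$, then*

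$$\psi(X^0,S^0,1)-\psi(X,S,\theta)\le2M+\tfrac1{50}.$$

PROOF: Consider a transformation $(X,S)\mapsto(\Lambda^{-1}X\Lambda^{-1},\Lambda S\Lambda)$ with $\Lambda$ positive and diagonal. It preserves (2), (3), the neighborhoods and the quantities in (4), and it changes $\psi$ by a constant. We may therefore assume that $\bar X=I_B$ and $\bar S=I_N$. The $\rho_i$ are then the eigenvalues of $W^*$.

Write $\sigma=\theta\mu$ and $\varphi(t)=t-1-\ln t$, and define the positive definite matrices

$$W=X_B+S_N,\qquad C=\frac1\sigma\Big[(S^{-1})_B^{-1}+(X^{-1})_N^{-1}\Big].$$

The two matrices in brackets are the Schur complements of $S_N$ in $S$ and of $X_B$ in $X$. Therefore

$$S\succeq\sigma C_B,\qquad X\succeq\sigma C_N,\qquad\det(XS/\sigma)=\det W\det C.\tag{7}$$

The eigenvalues $\lambda_i$ of $XS/\sigma$ satisfy $\sum_i(\lambda_i-1)^2\le1/100$, and $\varphi(t)\le(t-1)^2$ for $|t-1|\le1/10$. Hence

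$$\langle X,S\rangle/\sigma\le n+\tfrac1{100}+\ln\det W+\ln\det C.\tag{8}$$

By (7), $\langle X^*,S\rangle+\langle X,S^*\rangle\ge\sigma\langle W^*,C\rangle$. Together with (8), this gives

$$\psi(X,S,\theta)\ge\langle W^*,C\rangle-\ln\det C-n-\tfrac1{100}-\gamma/\sigma.$$

From (3) we have $\psi(X^0,S^0,1)=\operatorname{tr}W^*+\Gamma/\mu-n-\gamma/\mu$. Setting $a=\Gamma/\mu+\gamma/\sigma+1/100$, we obtain

$$\psi(X^0,S^0,1)-\psi(X,S,\theta)\le a+\operatorname{tr}W^*-\langle W^*,C\rangle+\ln\det C.\tag{9}$$

Since $W^*$ may be singular, we need a second inequality to control $C$. Let

$$(\hat X,\hat S)=\theta(X^0,S^0)+(1-\theta)(X^*,S^*)\in\mathcal A_\theta,\qquad\hat W=\theta I+(1-\theta)W^*.$$

Direct expansion gives

$$\frac{\langle\hat X,\hat S\rangle}\sigma=\operatorname{tr}\hat W+(1-\theta)\frac\Gamma\mu+(1-\theta)^2\frac\gamma\sigma.$$

The matrix $\hat X-\sigma I_N$ is positive semidefinite with $B$-block $\hat W_B$. Likewise, $\hat S-\sigma I_B$ is positive semidefinite with $N$-block $\hat W_N$. So (7) yields

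$$\big(\langle\hat X,S\rangle+\langle X,\hat S\rangle\big)/\sigma\ge\langle\hat W,C\rangle+\operatorname{tr}W.$$

By (2), $\langle X-\hat X,S-\hat S\rangle\ge0$. Substitute the last two displays and (8) into this inequality, and use $\operatorname{tr}W-\ln\det W\ge n$. The result is

$$0\le a+\operatorname{tr}\hat W-\langle\hat W,C\rangle+\ln\det C.\tag{10}$$

Now add (9) and (10). The matrix $\tilde W=(W^*+\hat W)/2$ has eigenvalues $t_i=(1-\theta/2)\rho_i+\theta/2>0$, and $\langle\tilde W,C\rangle-\ln\det(\tilde WC)\ge n$. Thus

$$\psi(X^0,S^0,1)-\psi(X,S,\theta)\le2a+2\sum_i\varphi(t_i).$$

Each $t_i$ lies between $\rho_i$ and $1$. If $u=\sqrt{\rho_i}\ge1/2$, then

$$\varphi(t_i)\le\varphi(u^2)=(u-1)^2+2\varphi(u)\le5(u-1)^2,$$

because $\varphi(u)\le(u-1)^2/u$. If $\rho_i<1/4$, then $\epsilon/2\le t_i\le1$, so $\varphi(t_i)\le\ln(2/\epsilon)\le2T$. Summing over $i$ and using $\sigma\ge\epsilon\mu$ proves the lemma. $\square$

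## 4 The algorithm and its complexity

Let $(X,S)\in\mathcal N(\theta)$ and $\sigma=\theta\mu$. For a step $(\Delta X,\Delta S)$ we use the scaled quantities

$$E=\frac{X^{1/2}SX^{1/2}}\sigma-I,\qquad D_X=X^{-1/2}\Delta XX^{-1/2},\qquad D_S=\frac{X^{1/2}\Delta SX^{1/2}}\sigma,$$

so that $\|E\|\le1/10$. The Newton equations for the target $(1-\alpha)\theta$ are

$$(\Delta X,\Delta S)\in\mathcal L-\alpha\theta r,\qquad D_X+D_X\circ E+D_S=-\alpha I-E.\tag{11}$$

In the diagonal case, the second equation is the usual $s_i\Delta x_i+x_i\Delta s_i=(1-\alpha)\sigma-x_is_i$.

System (11) is square by (2). A solution of its homogeneous version satisfies $0\le\langle D_X,D_S\rangle\le-0.9\|D_X\|^2$, and so is zero. Hence (11) has a unique solution. This solution is affine in $\alpha$, so one linear system with two right-hand sides gives it for all $\alpha$.

**Algorithm 1** *Given a guess, $\mu$ and $\epsilon$, let $(X,S)$ be the point (3) and set $\theta=1$.*

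1. *If $\theta=\epsilon$, stop.*
2. *Solve (11) as a function of $\alpha$.*
3. *Find the largest $\alpha\in[0,1-\epsilon/\theta]$ such that*
$$\|D_X(\alpha')\circ D_S(\alpha')\|\le(1-\alpha')/10\quad\text{for all }\alpha'\in[0,\alpha].\tag{12}$$
4. *Replace $(X,S,\theta)$ by $(X+\Delta X(\alpha),\,S+\Delta S(\alpha),\,(1-\alpha)\theta)$ and return to step 1.*

Step 3 amounts to examining the roots of a quartic polynomial. The next lemma is standard; its last step is an argument of Monteiro [11].

**Lemma 4.1** *Every step has $\alpha>0$, and every iterate lies in $\mathcal N(\theta)$.*

PROOF: Assume that the current iterate lies in $\mathcal N(\theta)$. At $\alpha'=0$, (2) and (11) give

$$0\le\langle D_X,D_S\rangle\le-0.9\|D_X\|^2+0.1\|D_X\|.$$

Thus $\|D_X\|\le1/9$ and $\|D_S\|\le2/9$. So (12) is strict at zero, and $\alpha>0$. Also, $I+D_X$ and $I+E+D_S$ are positive definite at $\alpha'=0$.

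For $\alpha'\in[0,\alpha]$, (11) and (12) give

$$(I+D_X)\circ(I+E+D_S)=(1-\alpha')I+D_X\circ D_S\succ0.$$

Neither factor can therefore become singular. By continuity, the new matrices $X^+$ and $S^+$ are positive definite.

Finally, $Y=(I+D_X)(I+E+D_S)-(1-\alpha)I$ is similar to the symmetric matrix $Y'=(X^+)^{1/2}S^+(X^+)^{1/2}/\sigma-(1-\alpha)I$. Hence

$$\|Y'\|^2=\operatorname{tr}Y^2\le\|(Y+Y^T)/2\|^2=\|D_X\circ D_S\|^2,$$

and (12) shows that $(X^+,S^+)\in\mathcal N((1-\alpha)\theta)$. $\square$

Call a step *final* if it reaches $\theta=\epsilon$. Any other step is *long* if $\alpha\ge1/50$, and *short* otherwise. We now show that the shorter a step is, the more it reduces the potential.

**Proposition 4.1** *A long step has $\Delta\psi\le1/5$. A short step has $\Delta\psi\le-1/(50\alpha)$.*

PROOF: The matrix $P=X^{1/2}X_B^{-1}X^{1/2}$ is the orthogonal projection onto $X^{1/2}\mathbb R^B$. So $Q=I-P$ projects onto the orthogonal complement, which is $X^{-1/2}\mathbb R^N$. Let the columns of $Z$ be an orthonormal basis of this complement. Then $Q=ZZ^T$, and

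$$Q':=\sigma X^{-1/2}S_N^{-1}X^{-1/2}=Z\big(Z^T(I+E)Z\big)^{-1}Z^T.$$

To check this, note that the right side is unchanged when $Z$ is replaced by any other basis of the same space, and take the columns of $X^{-1/2}$ indexed by $N$. It follows that

$$\|Q'-Q\|\le\frac{\|E\|}{1-\|E\|}\le\frac19.$$

Put $F=D_X+\alpha Q$, $G=D_S+\alpha P$ and $f=\|F\|$. By (11),

$$F+G=-F\circ E-(E-\alpha\,Q\circ E).$$

In a basis adapted to $P$ and $Q$, the map $E\mapsto E-\alpha\,Q\circ E$ multiplies the blocks of $E$ by $1$, $1-\alpha/2$ or $1-\alpha$. It therefore does not increase the norm, and

$$\|F+G\|\le0.1(1+f),\qquad\|G\|\le1.1f+0.1.$$

In scaled form, Lemma 3.1 reads $\alpha\,\Delta\psi\le\langle F+\alpha(Q'-Q),G\rangle$. Hence

$$\alpha\,\Delta\psi\le-0.9f^2+0.1f+\frac\alpha9(1.1f+0.1).\tag{13}$$

For a long step, we use $1.1/9<1/8$ and maximize over $f$:

$$\Delta\psi\le\frac{(0.1+\alpha/8)^2}{3.6\,\alpha}+\frac1{90}\le\frac{0.5+0.025+0.016}{3.6}+\frac1{90}<\frac15.$$

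For a short step, (12) holds with equality at $\alpha$. Since $QP=0$, we have $D_XD_S=FG-\alpha FP-\alpha QG$. Therefore

$$0.098<\|D_X\circ D_S\|\le f\|G\|+\alpha(f+\|G\|)\le1.1f^2+0.142f+0.002.$$

This forces $f>0.23$. The right side of (13) is at most $-0.9f^2+0.103f+0.0003$, which is less than $-0.02$ for all $f\ge0.23$. $\square$

We can now prove the main result.

**Theorem 4.1** *Let $(X^*,S^*)$ be any feasible pair, and let $M$ be given by (4). Algorithm 1 reaches a point of $\mathcal N(\epsilon)$ in at most*

$$74\,T+10\sqrt{TM}$$

*iterations. In particular, if $(X^*,S^*)$ solves (CP) and $\mu\ge\Gamma/(1+H)$, the number of iterations is*

$$O\big(\sqrt{1+k}\;T+\sqrt{HT}\big)=O\big(\sqrt{1+H}\,\ln(1/\epsilon)\big),$$

*with absolute constants.*

PROOF: Consider any finite initial sequence of steps that are not final, with lengths $\alpha_j$. Since $\theta$ stays above $\epsilon$,

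$$\sum_j\alpha_j\le-\sum_j\ln(1-\alpha_j)\le T.$$

So at most $50T$ steps are long, and together they raise $\psi$ by at most $10T$. Lemma 3.2 and Proposition 4.1 then give

$$\sum_{j\text{ short}}\frac1{50\alpha_j}\le2M+\frac1{50}+10T.$$

If $K$ steps are short, the Cauchy–Schwarz inequality yields

$$K^2\le\Big(\sum_{j\text{ short}}\alpha_j\Big)\Big(\sum_{j\text{ short}}\frac1{\alpha_j}\Big)\le100\,TM+501\,T^2.$$

Thus $K\le10\sqrt{TM}+23T$. Adding the long steps and one final step proves the first bound. The second follows from (4), $\gamma=0$ and $k\le4H$. $\square$

**Remark 4.1** The two possible errors in choosing $\mu$ have different costs in the bound. A value that is too small enters through $\sqrt{\Gamma/\mu}$. A value that is too large only increases the initial residual and gap, and so enters logarithmically when an absolute accuracy is prescribed.

**Remark 4.2** The cold start $X^0=S^0=\zeta I$ corresponds to $\bar X=\zeta I$, $\bar S=0$ and $\mu=\zeta^2$. If a solution has $X^*,S^*\preceq\zeta I$, then $H\le n$ and $\Gamma/\mu\le n$, and the bound has the familiar order $\sqrt n\ln(1/\epsilon)$. A leading factor $(1+H+\Gamma/\mu)^c$ with $c<1/2$ would therefore improve on $\sqrt n$ for cold starts as well.

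## 5 Arbitrary and random guesses

A prediction need not be strictly complementary, and its error is often measured in the Euclidean norm. So let $V\in\mathbb S$ be any estimate of $X^*-S^*$, and write $V=V_+-V_-$ for its decomposition into positive and negative parts. Let $a_1\le\dots\le a_n$ be the absolute values of its eigenvalues, with $a_j=\infty$ for $j>n$. For $R>0$, define

$$q(R)=\max\{j\in\{0,\dots,n\}:a_1^2+\dots+a_j^2\le R^2\}.$$

In the diagonal case, $q(R)$ is the largest number of components that one error of norm at most $R$ can bring to zero. It can be far smaller than the number of components whose sign is in doubt. For instance, if all $a_i=1$ and $R>1$, then no variable can safely be fixed, yet $q(R)\le R^2$.

Call $X,S\succeq0$ an *$\eta$-solution* if $\operatorname{dist}((X,S),\mathcal A)\le\eta$ and $\langle X,S\rangle\le\eta^2$.

For $\delta>0$, let Run($\delta$) denote the following use of Algorithm 1. Diagonalize $V$, and let $B=\{i:V_{ii}\ge0\}$. Take $\bar X_{ii}=\max\{V_{ii},\delta\}$ on $B$ and $\bar S_{ii}=\max\{-V_{ii},\delta\}$ on its complement $N$. Set

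$$\mu=\delta^2,\qquad\frac1\epsilon=\max\Big\{\exp(1),\ \frac{d_0}\eta,\ \frac{2n\delta^2}{\eta^2}\Big\},$$

where $d_0=\operatorname{dist}((X^0,S^0),\mathcal A)$ is computed by one projection. If Run($\delta$) stops, its output is an $\eta$-solution.

**Lemma 5.1** *Suppose that a solution of (CP) satisfies $\|X^*-S^*-V\|\le R$. Let $\nu=\#\{i:a_i<\delta\}$ and $\kappa=\nu+R^2/\delta^2$. Then $d_0\le R+\sqrt{2n}\,\delta$, and Run($\delta$) takes at most $(74+52\sqrt\kappa)\,T$ iterations.*

PROOF: Put $U=X^*-V_+$, $U'=S^*-V_-$ and $\Gamma_0=\langle V_+,S^*\rangle+\langle X^*,V_-\rangle\ge0$. Then $\langle U,U'\rangle=-\Gamma_0$, so

$$\|U\|^2+\|U'\|^2+2\Gamma_0=\|U-U'\|^2\le R^2.$$

The diagonal matrices $X^0-V_+$ and $S^0-V_-$ have entries in $[0,\delta]$. This gives the bound on $d_0$.

We also have $\|\bar X-V_+\|^2+\|\bar S-V_-\|^2\le\nu\delta^2$, and hence $\|W^*-\bar W\|\le R+\sqrt\nu\,\delta$. Since $\bar W\succeq\delta I$,

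$$H\le\sum_i(\rho_i-1)^2\le\|W^*-\bar W\|^2/\delta^2\le2\kappa.$$

Furthermore,

$$\Gamma=\Gamma_0+\langle\bar X-V_+,U'\rangle+\langle U,\bar S-V_-\rangle\le R^2/2+R\sqrt\nu\,\delta\le\kappa\delta^2.$$

Thus $M\le13HT+\kappa\le27\kappa T$, and Theorem 4.1 applies. $\square$

**Theorem 5.1** *Suppose that a solution of (CP) satisfies $\|X^*-S^*-V\|\le R$, and let*

$$K=\sqrt{1+q(R)}\;\log_2\big(2n(1+R/\eta)\big).$$

*If $R$ is known, an $\eta$-solution can be found in $O(K)$ iterations. If $R$ is unknown, $O(K\ln(2K))$ iterations suffice.*

PROOF: Write $q=q(R)$ and $\ell=\log_2(2n(1+R/\eta))$. The definition of $q$ gives $a_{q+1}\ge R/\sqrt{q+1}$. If $R$ is known, take $\delta=R/\sqrt{q+1}$. Then $\kappa\le2q+1$ and $T=O(\ell)$ in Lemma 5.1.

If $R$ is unknown, proceed in stages $t=0,1,2,\dots$. In stage $t$, for each pair of integers $i,j\ge0$ with $i+j=t$, set

$$\delta=\min\{a_{4^i},\ \eta\,2^{2^j}\}.$$

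If $\delta>0$, perform at most $500\cdot2^t$ iterations of Run($\delta$). Stop as soon as some run finishes.

Consider the smallest $i$ and $j$ with $4^i\ge q+1$ and $J:=2^j\ge\ell$. For this pair, $\delta\ge R/\sqrt{q+1}$ and $\nu<4^i$, so $\kappa\le2\cdot4^i$. Each of $2n$, $R/\eta$ and $\delta/\eta$ is at most $2^J$. Hence $1/\epsilon\le2^{3J}$ and $T\le3J$.

By Lemma 5.1, this run needs at most $444\cdot2^{i+j}$ iterations, so it finishes. Since $2^{i+j}\le4K$, the total number of iterations is at most

$$\sum_{t\le i+j}500(t+1)2^t=O(K\ln(2K)).\qquad\square$$

In the diagonal case, $q(R)$ can be bounded for every problem after a random perturbation of the data. The proof varies one coordinate at a time, as in the isolation arguments of Beier and Vöcking [1]. For (1), the perturbation below replaces $b$ by $b+Ag$ and $c$ by $c-g$.

**Proposition 5.1** *In the diagonal case, replace $\mathcal A$ by $\mathcal A+(g,-g)$, where the components of $g$ are independent and have densities at most $\chi$. Fix $R>0$. Let $q_g$ be the largest value of $q(R)$ over all estimates within distance $R$ of $x^*-s^*$ for some solution of the perturbed problem, with $q_g=0$ if there is no solution. Then*

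$$\mathbb E\,q_g\le6(n\chi R)^{2/3}.$$

PROOF: Consider solutions for two perturbations, and denote differences by $\Delta$. Complementarity gives $\Delta x^T\Delta s\le0$, and (2) gives $(\Delta x-\Delta g)^T(\Delta s+\Delta g)\ge0$. Therefore

$$\Delta g^T(\Delta x-\Delta s)\ge\|\Delta g\|^2.$$

Fix all components of $g$ except $g_i$. By the last inequality, the values of $g_i$ for which some solution has $|x_i^*-s_i^*|\le\delta$ form a set of diameter at most $2\delta$. So the expected number of indices with this property is at most $2n\chi\delta$.

On the $q(R)$ components where an admissible estimate is smallest in absolute value, $x^*-s^*$ has norm at most $2R$. At most $4R^2/\delta^2$ of these components of $x^*-s^*$ exceed $\delta$ in absolute value. Thus $\mathbb E\,q_g\le2n\chi\delta+4R^2/\delta^2$. Take $\delta^3=R^2/(n\chi)$. $\square$

The number $q(R)$ counts the changes of status that the error could cause. In the following model, the iteration count is controlled by the changes that actually occur.

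**Theorem 5.2** *In the diagonal case, let $v^*$ and $\xi$ be random vectors. Assume that for each $i$:*

- *$v_i^*$ has a density that is symmetric about zero and nonincreasing on $[0,\infty)$;*
- *$\xi_i$ is independent of $v_i^*$, and $|\xi_i|\le\sqrt\mu$.*

*Let (CP) be any problem, possibly depending on both vectors, that has $(v_+^*,v_-^*)$ as a solution. Put $v=v^*+\xi$, and let $p$ be the expected number of indices with $v_iv_i^*<0$. Then Algorithm 1 with the guess $(v_+,v_-)$ takes*

$$O\Big(\sqrt{1+p}\;\ln\frac{2+p}\epsilon\Big)$$

*iterations in expectation.*

PROOF: Almost surely no $v_i$ vanishes, so $(v_+,v_-)$ is a guess. We have $|\rho_i-1|\le Y_i:=|\xi_i|/|v_i|$.

Condition on a nonzero value of $\xi_i$, and let $t=|\xi_i|$. The function $\Phi(u)=\Pr(0<v_i^*<u)$ is concave, and the sign of $v_i$ is wrong with probability $\Phi(t)$. For $0<y\le2$,

$$\Pr(Y_i>y)\le2\Phi(t+t/y)\le6\Phi(t)/y.$$

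For $y>2$, the event $Y_i>y$ confines $v_i^*$ to an interval of length $2t/y$ at distance at least $t/2$ from zero. The density there is at most $2\Phi(t)/t$, so the same bound holds. Averaging over $\xi_i$ and summing gives

$$\sum_i\Pr(Y_i>y)\le6p/y\qquad(y>0).\tag{14}$$

Taking $y=3/4$ shows that $\mathbb E\,k\le8p$. Only indices with the wrong sign contribute to $\Gamma$, and each contributes at most $\xi_i^2/4$. So $\mathbb E\,\Gamma/\mu\le p/4$.

Finally, $(\sqrt{\rho_i}-1)^2\le\min\{Y_i,Y_i^2\}$. With $z=1+p$, it follows that

$$\sqrt H\le\Big(\sum_{Y_i\le z}\min\{Y_i,Y_i^2\}\Big)^{1/2}+\sum_{Y_i>z}\sqrt{Y_i}.$$

Integrating (14) bounds the expectations of the two sums by $12p+6p\ln z$ and $12p/\sqrt z$, respectively. Hence $\mathbb E\sqrt H=O(\sqrt{p\ln(2+p)})$. The result now follows from the first bound of Theorem 4.1 and Jensen's inequality. $\square$

For comparison, suppose that the guessed and true supports are bases of (1). A simplex pivot changes the status of two variables, so any sequence of pivots from one basis to the other has expected length at least $p/2$. This compares iteration counts only, since a Newton step generally costs more than a pivot.

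We close with the limits of these results. For an arbitrary guess, Theorem 4.1 is not a bound in the number of basis changes alone. The quantity $H$ also counts errors in magnitude, and it grows linearly with the factor by which a variable is underestimated. Some dependence on magnitudes is to be expected: when $c=0$ and (1) has a positive feasible point, the optimal partition is known, but a general strict feasibility problem remains to be solved.

Algorithm 1 also need not stop on an infeasible problem. For linear programs, alternating its iterations with those of the homogeneous method [18] guards against both infeasibility and poor guesses, at the cost of a factor of two. Finally, our proof uses a narrow neighborhood of the path. Since Lemma 3.1 does not, it is natural to ask whether a similar bound holds for a method with as little centering as that of [16].
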